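# Spurious Excitation in Online Learning of Nonlinear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the logarithmic excitation condition for online identification of nonlinear stochastic systems can be weakened. Zhang and Zhang bounded the squared error of a projected Newton-type algorithm by $O(\log T/\lambda_T)$, where $\lambda_T$ is the smallest eigenvalue of the information matrix accumulated along the estimates. We consider smooth contractive closed loops with Gaussian noise and bounded parameter derivatives that satisfy their loss condition on the parameter ball. We assume that one direction $v(\theta)$ cannot be identified without exploration.

First, without exploration and for almost every parameter with $\nabla v\ne0$, every estimator with sublinear regret accumulates spurious excitation of order at least $\log T$ at infinitely many times. None has squared error $o(\log T/\lambda_T)$. Second, suppose that $\operatorname{div}v\neq0$ at the true parameter and that the exploration is deterministic and decays polynomially. Then the Newton-type algorithm is consistent with probability zero unless the exploration energy divided by $\log T$ tends to infinity. Hence the known sufficient condition is also necessary whenever such exploration excites the system in proportion to its energy.

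## I. INTRODUCTION

An online estimator of a dynamical system usually keeps, besides its estimate, a matrix that records how informative the data have been. For a nonlinear model this matrix is built from gradients at the running estimates, so it depends on the estimator as well as on the data. We study the consequences for the fully observed system
$$x_{t+1}=h(\theta^*,x_t,u_t)+w_{t+1},\qquad u_t=\pi(x_t)+\epsilon_t, \tag{1}$$
with unknown parameter $\theta^*$, fixed policy $\pi$, exploration signal $\epsilon_t$ and noise $w_t$.

Much of the theory of (1) assumes persistent excitation [2]–[4]. Zhang and Zhang [1] removed this assumption under a one-point condition on the loss. For a projected Newton-type algorithm with information matrix $P_T^{-1}$, they proved sublinear regret and
$$\|\hat\theta_T-\theta^*\|^2=O\big(\log T/\lambda_{\min}\{P_T^{-1}\}\big)\quad\text{a.s.} \tag{2}$$
The estimates therefore converge to $\theta^*$ if
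$$\log T=o\big(\lambda_{\min}\{P_T^{-1}\}\big). \tag{3}$$
A similar sufficient condition for recurrent models appears in [5], and further prediction guarantees appear in [6], [7].

In linear regression, the logarithm is the price of adaptive design. With deterministic regressors, least squares is consistent as soon as the smallest eigenvalue diverges [8]. The example of Lai and Wei [9], in which it fails at logarithmic excitation, uses regressors specially constructed from past noise. The lower bounds of [10], [11] also rest on specially constructed adaptive designs. These results leave open whether (3) is needed for an ordinary exploration signal fixed in advance.

A different mechanism is known in filtering. The extended Kalman filter can gain information in unobservable directions because its linearization point moves [12]–[14], and a related effect occurs in weakly identified econometric models [15]. It is also known that noise makes stochastic gradient descent drift along a manifold of minimizers [16], [17]. We are not aware of an earlier lower bound on spurious information that holds for all estimators, or of a necessary excitation condition derived from this mechanism.

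We treat smooth contractive loops with Gaussian noise and one unidentifiable direction $v(\theta)$, as specified in Assumptions 1–4. Our contributions are as follows.

- Without exploration, and for almost every $\theta^*$ with $\nabla v(\theta^*)\ne0$, no estimator with sublinear regret can replace $O$ by $o$ in (2), when the information matrix is accumulated along its own estimates.
- If $\operatorname{div}v(\theta^*)\ne0$, the algorithm of [1] is inconsistent for *every* deterministic, polynomially decaying exploration whose energy is $O(\log T)$ along a subsequence. If such exploration excites the system in proportion to its energy, (3) is necessary and sufficient.
- In a scalar example, least squares is consistent on the same data on which the algorithm of [1] fails. For energies of order $\log^{1+\nu}T$ with $0<\nu<1$, the algorithm is consistent but converges more slowly than least squares.

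## II. PROBLEM FORMULATION

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The constants $c,C>0$ may change from line to line. For a sequence $y$, let $\|y\|_T^2=\sum_{t\le T}\|y_t\|^2$.

Let $x_t\in\mathbb R^n$ and $\Theta=\{\theta\in\mathbb R^p:\|\theta\|\le D\}$ with $p\ge2$, and let $\theta^*$ lie in the interior of $\Theta$. Put
$$H(\theta,x,\epsilon)=h(\theta,x,\pi(x)+\epsilon),\qquad J=\partial H/\partial\theta\in\mathbb R^{n\times p}.$$
An *estimator* is a sequence $\hat\theta_t\in\Theta$ of measurable functions of $x_0,\dots,x_t$ and an independent random seed. It may use full knowledge of $H$ and of the noise law. Write
$$J_t=J(\hat\theta_t,x_t,\epsilon_t),\qquad J_t^*=J(\theta^*,x_t,\epsilon_t),\qquad \psi_t=H(\hat\theta_t,x_t,\epsilon_t)-H(\theta^*,x_t,\epsilon_t).$$
The regret, the accumulated information, the true information and the exploration energy are
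$$R_T=\sum_{t<T}\|\psi_t\|^2,\quad S_T=\sum_{t<T}J_t^\top J_t,\quad F_T=\sum_{t<T}J_t^{*\top}J_t^*,\quad U_T=\sum_{t<T}\|\epsilon_t\|^2.$$

**Assumption 1 (Noise and exploration).** The $w_t$ are i.i.d. $N(0,\sigma^2I)$ with $\sigma>0$. The initial state and the $\epsilon_t$ are deterministic, and $\|\epsilon_t\|\le\bar\epsilon(t+1)^{-\kappa}$ for some $\kappa\in(0,1/2]$.

**Assumption 2 (Stability and smoothness).** On $\Theta\times\mathbb R^n\times\{\|\epsilon\|\le\bar\epsilon\}$, the map $H$ is $C^3$, and $J$ and its first two derivatives are bounded. For some $\rho\in(0,1)$,
$$\|H(\theta,x,\epsilon)-H(\theta,x',\epsilon')\|\le\rho\|x-x'\|+C\|\epsilon-\epsilon'\|.$$

**Assumption 3 (Loss function).** There are $\alpha>0$ and $\beta\ge1$ with the following property. For all $\theta,\theta'\in\Theta$ and all $x,\epsilon$ as above, the vectors $\psi=H(\theta,x,\epsilon)-H(\theta',x,\epsilon)$ and $\ell=J(\theta,x,\epsilon)(\theta-\theta')$ satisfy
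$$\psi^\top\ell\ge\alpha\|\ell\|^2,\qquad\|\psi\|^2\le\beta\,\psi^\top\ell. \tag{4}$$

**Assumption 4 (One unidentifiable direction).** There is a $C^1$ field of unit vectors $v$ on the interior of $\Theta$ such that
$$\{e: J(\theta,x,0)e=0\text{ for all }x\}=\mathbb R\,v(\theta).$$

**Remark 1.** Condition (4) is the loss condition of [1] with constant $\alpha$, normalized as in the proof there [1, (33)–(34)]. We impose it for every possible true value $\theta'$, and only on $\Theta$, since $h$ is never evaluated elsewhere.

Our lower bounds concern nonconstant $v$. This occurs, for instance, when only ratios of physical parameters can be identified (Section V). It does not occur when $h$ depends on $\theta=(A,B)$ only through $Ax+Bu$, as in the examples of [1].

## III. MAIN RESULTS

We first recall the algorithm.

**Algorithm 1 ([1]).** Start from $\hat\theta_0\in\Theta$ and $P_0=I$, and set
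$$\begin{aligned}
P_{t+1}^{-1}&=P_t^{-1}+\eta_t^2J_t^\top J_t,\qquad \eta_t^{-1}=\alpha^{-1}+2\beta\|J_tP_{t+1}J_t^\top\|,\\
\hat\theta_{t+1}&=\Pi_{t+1}\big\{\hat\theta_t+\eta_tP_{t+1}J_t^\top[x_{t+1}-H(\hat\theta_t,x_t,\epsilon_t)]\big\}.
\end{aligned}$$
Here $\Pi_{t+1}$ projects onto $\Theta$ in the norm given by $P_{t+1}^{-1}$, and $\eta_t$ is any adapted positive solution of the first line.

The gains $\eta_t$ lie between two positive constants, so $P_T^{-1}$ is comparable to $I+S_T$. The first theorem applies to every estimator.

**Theorem 1.** Let Assumptions 1–4 hold with $\epsilon_t\equiv0$, and fix any estimator. For Lebesgue-almost every $\theta^*$ with $\nabla v(\theta^*)\neq0$, almost surely on the event $\{R_T=o(T)\}$,
$$\limsup_{T\to\infty}\frac{\lambda_{\min}\{S_T\}}{\log T}>0, \tag{5}$$
$$\limsup_{T\to\infty}\frac{\|\hat\theta_T-\theta^*\|^2\,\lambda_{\min}\{S_T\}}{\log T}>0. \tag{6}$$

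**Remark 2.** The excitation in (5) is entirely spurious, because $\lambda_{\min}\{F_T\}=0$. By (6), no estimator keeps the sublinear regret of [1] and improves the order in (2).

The order $\log T$ is attained by Algorithm 1 (Lemmas 1 and 5). The condition on $v$ is needed, since $\lambda_{\min}\{S_T\}=0$ when $v$ is constant. An exceptional set of parameters is also needed, since a constant estimator is exact at one point.

The second theorem adds exploration.

**Theorem 2.** Let Assumptions 1–4 hold and $\operatorname{div}v(\theta^*)\ne0$. Then Algorithm 1 has the following properties.

1. If $\liminf_T U_T/\log T<\infty$, then $\mathbb P(\hat\theta_T\to\theta^*)=0$.
2. If $U_T=O(\log^{1+\nu}T)$ with $0<\nu<1$, then $\limsup_T\,(\log T)^\nu\|\hat\theta_T-\theta^*\|>0$ a.s.

**Theorem 3.** Under the assumptions of Theorem 2, suppose also that $U_T=O(\lambda_{\min}\{F_T\})$ a.s. If $U_T/\log T\to\infty$, then (3) holds and $\hat\theta_T\to\theta^*$ almost surely. Otherwise both events have probability zero.

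**Remark 3.** The estimation errors in the excited directions have squares summing to order $\log T$. They enter both the gradient and the residual, and their product pushes the estimate along $v$. The accumulated push is
$$\sigma^2\,\frac{1-\alpha}{2-\alpha}\,\operatorname{div}v(\theta^*)\,\log T,$$
and Lemma 2 shows that $\alpha<1$ is forced. The exploration must overcome this term.

## IV. PROOF OF MAIN RESULTS

We begin by comparing the two information matrices.

**Lemma 1.** Under Assumption 3 there is a constant $C$ such that, for every estimator,
$$S_T\preceq C(F_T+R_TI),\qquad F_T\preceq C(S_T+R_TI).$$

*Proof.* By (4), $\alpha\|\ell\|\le\|\psi\|\le\beta\|\ell\|$. Suppress the arguments $x_t,\epsilon_t$. Let $r_0$ be the distance from $\theta^*$ to the boundary of $\Theta$, let $\|e\|=1$, and put $\theta'=\theta^*+r_0e$. Since $r_0e=(\theta'-\hat\theta_t)+(\hat\theta_t-\theta^*)$,
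$$\begin{aligned}
\alpha r_0\|J_te\|&\le\|H(\theta')-H(\hat\theta_t)\|+\|\psi_t\|\le\beta r_0\|J_t^*e\|+2\|\psi_t\|,\\
\alpha r_0\|J_t^*e\|&\le\|H(\theta')-H(\hat\theta_t)\|+\|\psi_t\|\le\beta r_0\|J_te\|+(1+\beta/\alpha)\|\psi_t\|.
\end{aligned}$$
Square and sum over $t$. ∎

Let $\mu$ be the stationary law of (1) with $\epsilon\equiv0$. It exists by contraction and has a positive density. Hence $\int J^\top J(\theta^*,x,0)\,d\mu$ has kernel exactly $\mathbb Rv(\theta^*)$.

*Proof of Theorem 1.* Write $\lambda_T=\lambda_{\min}\{S_T\}$, and let $e_T$ be a measurably chosen unit eigenvector for $\lambda_T$. It is computed from the data and the seed alone. Let $d(e,e')=\|ee^\top-e'e'^\top\|$ be the sine of the angle between two lines, which is a metric.

We show that small $\lambda_T$ would make $e_T$ a superefficient estimator of $v(\theta^*)$. We then exclude this in the manner of Le Cam [18].

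*Step 1: small excitation gives superefficiency.* Suppose that $R_T=o(T)$ and $\lambda_T=o(\log T)$, and put $v^*=v(\theta^*)$. By Lemma 4, $F_T/T$ converges a.s. to a matrix with kernel $\mathbb Rv^*$. Also $F_Tv^*=0$. By Lemma 1, the second smallest eigenvalue of $S_T$ is eventually at least $2cT$, while $v^{*\top}S_Tv^*=o(T)$. For large $T$ and every unit vector $e$, therefore,
$$e^\top S_Te\ge\lambda_T+cT\,d(e,e_T)^2. \tag{7}$$
Taking $e=v^*$ gives $d(e_T,v^*)\to0$. Taking $e=e_{2T}$ and using $S_{2T}\succeq S_T$ gives
$$cT\,d(e_{2T},e_T)^2\le\lambda_{2T}-\lambda_T.$$
Put $\Delta_j=\lambda_{2^{j+1}}-\lambda_{2^j}$. For large $j$, the triangle and Cauchy–Schwarz inequalities give
$$2^jd(e_{2^j},v^*)^2\le C\Big(\sum_{i\ge0}2^{-i/2}\Delta_{j+i}^{1/2}\Big)^2\le C\sum_{i\ge0}2^{-i/2}\Delta_{j+i}.$$
Summing over $j$, we obtain
$$\sum_{j\le N}2^jd(e_{2^j},v^*)^2\le O(1)+C\sum_{i\ge0}2^{-i/2}\lambda_{2^{N+i+1}}=o(N). \tag{8}$$

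*Step 2: superefficiency is exceptional.* The set $\{\nabla v\ne0\}$ is covered by countably many balls $B$ with the following property. There are a unit vector $u$ and $c_0>0$ such that
$$d\big(v(\theta+su),v(\theta+s'u)\big)\ge c_0|s-s'|$$
for $\theta\in B$ and all sufficiently small $s,s'$, uniformly in $\theta$. Fix such a ball and an integer $K$, and define
$$\mathcal E_T(\theta)=\Big\{\sqrt T\,d(e_T,v(\theta))<\frac{c_0}{2K}\Big\},\qquad\varphi_T(\theta)=\mathbb P_\theta(\mathcal E_T(\theta)).$$
For $\theta\in B$ and large $T$, let $\theta_i=\theta+iu/(K\sqrt T)$, $1\le i\le K$. The events $\mathcal E_T(\theta_i)$ are disjoint.

The one-step conditional means under $\theta_i$ and $\theta$ differ by at most $\sup\|J\|/\sqrt T$. Hence the Gaussian likelihood ratio of $(x_0,\dots,x_T)$ has second moment at most $C_1^2=\exp(\sup\|J\|^2/\sigma^2)$ under $\mathbb P_\theta$. By Cauchy–Schwarz,
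$$\sum_{i=1}^K\varphi_T(\theta_i)\le C_1\sum_{i=1}^K\mathbb P_\theta(\mathcal E_T(\theta_i))^{1/2}\le C_1\sqrt K.$$
Integrate over $\theta\in B$. The shifts $\theta_i-\theta$ tend to zero and $0\le\varphi_T\le1$, so
$$\limsup_T\int_B\varphi_T\le C_1|B|/\sqrt K.$$

By (8), on the event considered in Step 1, the fraction of $j\le N$ for which $\mathcal E_{2^j}(\theta^*)$ occurs tends to one. Two applications of Fatou's lemma give
$$\int_B\mathbb P_\theta\big(R_T=o(T),\ \lambda_T=o(\log T)\big)\,d\theta\le C_1|B|/\sqrt K.$$
Letting $K\to\infty$ proves (5).

*Step 3: the estimation error.* For an integer $l\ge1$, let $\theta^{(l)}$ be the limit of $\hat\theta_T$ along the times at which $\lambda_T\ge(\log T)/l$. It is defined when there are infinitely many such times and the limit exists. If (5) holds and (6) fails, then $\theta^{(l)}=\theta^*$ for some $l$.

Since $J(\theta,x,0)v(\theta)=0$, the law $\mathbb P_\theta$ is constant along each integral curve of $v$. One law has at most countably many atoms. Thus each curve contains at most countably many $\theta$ with $\mathbb P_\theta(\theta^{(l)}=\theta)>0$. By the flow-box theorem and Fubini's theorem, these $\theta$ form a Lebesgue-null set. This proves (6). ∎

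For Theorem 2, choose orthonormal coordinates $\theta-\theta^*=(a,b)\in\mathbb R^{p-1}\times\mathbb R$, with $b$ along $v(\theta^*)$. Define
$$f(x)=\partial_aH(\theta^*,x,0),\qquad g(x)=\partial_b\partial_aH(\theta^*,x,0),\qquad r(x,\epsilon)=\partial_bH(\theta^*,x,\epsilon).$$
Let $\Phi=\int f^\top f\,d\mu\succ0$, and write $f_t,g_t,r_t$ for the values at $(x_t,\epsilon_t)$. Since $r(x,0)=0$, both the supremum and the Lipschitz constant of $r(\cdot,\epsilon)$ are $O(\|\epsilon\|)$.

**Lemma 2.** Under Assumptions 1–4:

1. $H(\theta^*+bv(\theta^*),x,0)=H(\theta^*,x,0)$ for all $x$ and all small $b$.
2. $\operatorname{tr}\big(\Phi^{-1}\int g^\top f\,d\mu\big)=-\operatorname{div}v(\theta^*)$.
3. If $\operatorname{div}v(\theta^*)\ne0$, then $\alpha<1$.

*Proof.* For part 1, apply (4) with $\theta=\theta^*$ and $\theta'=\theta^*+bv(\theta^*)$, for which $\ell=0$.

For part 2, differentiate $J(\theta,x,0)v(\theta)=0$ in $a$ at $\theta^*$. This gives $g=-f\Gamma$, where $\Gamma$ is the upper left $(p-1)\times(p-1)$ block of $\nabla v(\theta^*)$. The last row of $\nabla v(\theta^*)$ vanishes because $\|v\|=1$. Hence $\operatorname{tr}\Gamma=\operatorname{div}v(\theta^*)$, which proves part 2.

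For part 3, suppose that $\alpha\ge1$, so that $(\psi-\ell)^\top\ell\ge0$. Take $\theta=\theta^*+(a,b)$, $\theta'=\theta^*$ and $\epsilon=0$. Let $f^b,g^b$ be the derivatives defining $f,g$, evaluated at $\theta^*+(0,b)$. By part 1,
$$\psi=f^ba+O(\|a\|^2),\qquad\ell=(f^b+bg^b)a+O(\|a\|^2).$$
Scaling $a$ to zero gives $b(g^ba)^\top(f^b+bg^b)a\le0$ for all $a$. Letting $b\to0$ from both sides shows that $g^\top f$ is antisymmetric. By part 2, $\operatorname{div}v(\theta^*)=0$. ∎

Now let $\alpha<1$ and $\gamma=(1-\alpha)/\alpha$, and fix an integer $t_0>\gamma$. Define $Z_t=0$ for $t\le t_0$ and
$$Z_{t+1}=(1-\gamma/t)Z_t+\alpha^{-1}\Phi^{-1}f_t^\top w_{t+1}\quad(t\ge t_0). \tag{9}$$
Put $z_t=Z_t/t$, with $z_0=0$. The next lemma is proved in the Appendix.

**Lemma 3.** We have $\mathbb E\|Z_t\|^2=O(t)$ and $\mathbb E\big(\sum_{t<T}r_t^\top f_tz_t\big)^2=O(1+U_T)$. Moreover, in probability,
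$$\frac1{\log T}\sum_{t<T}z_t^\top g_t^\top f_tz_t\to-\frac{\sigma^2\operatorname{div}v(\theta^*)}{\alpha(2-\alpha)}.$$

*Proof of Theorem 2.* Take $\nu=0$ for part 1. Put $\delta_t=\log^{-\nu}(t+3)$ and $L_T=\log^{1-\nu}T$. In both parts there is an infinite deterministic set $\mathcal T$ such that
$$\|\delta\epsilon\|_T^2=O(L_T),\qquad T\in\mathcal T. \tag{10}$$
In part 1 this is the hypothesis. In part 2 it follows by summing over blocks on which $\log t$ doubles.

Write $\tilde\theta_t=\hat\theta_t-\theta^*=(a_t,b_t)$. We must show that the event $\Omega_0=\{\|\tilde\theta_t\|=o(\delta_t)\}$ is null. All pathwise estimates below hold a.s. on $\Omega_0$ for large $t$. The symbols $o_P$ and $O_P$ refer to probability restricted to $\Omega_0$.

Put
$$s_t=\|a_t\|+\|\epsilon_t\|,\qquad\bar s_t=\frac1t\Big(1+\sum_{i<t}s_i\Big),\qquad W_T=L_T+\|\delta s\|_T^2.$$
Call a sequence $y$ *negligible* if $\|y\|_T^2=o_P(W_T)$, and write $\mathrm{neg}_t$ for any such sequence. Square-summable sequences are negligible, and so is $o(\delta_t)s_t$. By Hardy's inequality, the Cesàro means of the norms of a negligible sequence are negligible. Since $\delta_t$ is nonincreasing, $o(\delta_t)\bar s_t$ is negligible too. By Lemma 5, so is $\eta_t-\alpha$.

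*Step 1: linearization.* On $\Omega_0$ the estimates are eventually interior points, so the projection is eventually inactive. From then on,
$$P_{t+1}^{-1}\tilde\theta_{t+1}=P_t^{-1}\tilde\theta_t+\eta_tJ_t^\top(w_{t+1}-\zeta_t),\qquad\zeta_t=\psi_t-\eta_tJ_t\tilde\theta_t. \tag{11}$$
Split $J_t=[G_t,\ q_t]$ according to $(a,b)$. By Lemma 2(1), at $a=0$ both $H(\theta,x,\epsilon)-H(\theta^*,x,\epsilon)$ and $\partial_bH(\theta,x,\epsilon)-r(x,\epsilon)$ vanish whenever $b=0$ or $\epsilon=0$. Both are therefore $O(|b|\,\|\epsilon\|)$ at $a=0$. Expanding in $a$ gives
$$\begin{aligned}
G_t&=f_t+O(\|\tilde\theta_t\|+\|\epsilon_t\|),& q_t&=r_t+g_ta_t+O(\|\tilde\theta_t\|s_t),\\
\psi_t&=f_ta_t+O(\|\tilde\theta_t\|s_t),& J_t\tilde\theta_t&=f_ta_t+O(\|\tilde\theta_t\|s_t).
\end{aligned}$$
In particular $q_t=O(s_t)$ and $\zeta_t=O(s_t)$, and
$$\eta_tq_t=\alpha(r_t+g_ta_t)+\mathrm{neg}_t,\qquad\zeta_t=(1-\alpha)f_ta_t+\mathrm{neg}_t. \tag{12}$$

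Write $P_t^{-1}=\begin{bmatrix}A_t&B_t\\B_t^\top&Q_t\end{bmatrix}$. Lemmas 4 and 5 and the expansions above give
$$A_t=\alpha^2t\,(\Phi+o(\delta_t)),\qquad B_t=O(t\bar s_t),\qquad Q_t=O(1+\|s\|_t^2). \tag{13}$$

*Step 2: the excited coordinates follow (9).* Let $Y_t=\alpha^{-2}\Phi^{-1}(A_ta_t+B_tb_t)$. By (13),
$$Y_t/t=a_t+o(\delta_t)(\|a_t\|+\bar s_t)=a_t+\mathrm{neg}_t. \tag{14}$$
The first block of (11) becomes
$$Y_{t+1}=Y_t-\frac\gamma t\Phi^{-1}f_t^\top f_tY_t+\alpha^{-2}\eta_t\Phi^{-1}G_t^\top w_{t+1}+\mathrm{neg}_t.$$
To remove the fluctuation of $f_t^\top f_t$, put
$$M_t=I+\frac\gamma t\sum_{i<t}(\Phi^{-1}f_i^\top f_i-I),\qquad\hat Y_t=M_tY_t.$$
By Lemma 4, for some $\kappa'>0$,
$$M_t=I+O(t^{-\kappa'}),\qquad M_{t+1}-M_t=\frac\gamma t(\Phi^{-1}f_t^\top f_t-I)+O(t^{-1-\kappa'}).$$
By (14), $O(t^{-\kappa'})\|Y_t\|/t$ is negligible. Expanding $\hat Y_{t+1}-\hat Y_t=(M_{t+1}-M_t)Y_t+M_{t+1}(Y_{t+1}-Y_t)$, we obtain
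$$\hat Y_{t+1}=(1-\gamma/t)\hat Y_t+(\alpha^{-1}\Phi^{-1}f_t^\top+E_t)w_{t+1}+\mathrm{neg}_t, \tag{15}$$
where
$$E_t=\alpha^{-2}\eta_tM_{t+1}\Phi^{-1}G_t^\top-\alpha^{-1}\Phi^{-1}f_t^\top.$$
The matrix $E_t$ is determined by time $t$ and is bounded by a deterministic constant. On $\Omega_0$ it is $o(\delta_t)+O(|\eta_t-\alpha|)$, so $\sum_{t_0\le t<T}\|E_t\|_F^2/t=o(L_T)$ there.

Let $c_{t,i}=\prod_{i<j<t}(1-\gamma/j)\in(0,1]$ and $\xi_t=\sum_{t_0\le i<t}c_{t,i}E_iw_{i+1}$. Subtracting (9) from (15) gives
$$\hat Y_t=Z_t+\xi_t+O\Big(1+\sum_{i<t}\|\mathrm{neg}_i\|\Big). \tag{16}$$
By orthogonality, $\mathbb E\|\xi_T\|^2=O(T)$ and
$$\mathbb E\sum_{t_0<t\le T}\|\xi_t\|^2/t^2\le\sigma^2\,\mathbb E\sum_{t_0\le i<T}\|E_i\|_F^2/i. \tag{17}$$
Fix $\tau>0$, and replace $E_i$ by zero from the first index at which the partial sum on the right exceeds $\tau^2L_T$. Inequality (17) still applies to the modified sequence. Markov's inequality then gives
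$$\limsup_T\ \mathbb P\Big(\Omega_0\cap\Big\{\sum_{t_0<t\le T}\|\xi_t\|^2/t^2>\tau L_T\Big\}\Big)\le\sigma^2\tau.$$
Thus $\xi_t/t$ is negligible. By (14) and (16),
$$a_t=z_t+\mathrm{neg}_t. \tag{18}$$

From now on $T\in\mathcal T$. Lemma 3 gives $\mathbb E\|\delta z\|_T^2=O(L_T)$. With (10) and (18), this yields $W_T\le O_P(L_T)+o_P(W_T)$, and hence $W_T=O_P(L_T)$. Consequently
$$\|\mathrm{neg}\|_T=o_P\big(\log^{(1-\nu)/2}T\big),\qquad\|s\|_T\le\delta_T^{-1}W_T^{1/2}=O_P\big(\log^{(1+\nu)/2}T\big). \tag{19}$$
We also need a bound at the single time $T$. By (16) and Cauchy–Schwarz,
$$\|Y_T\|/\sqrt T=O_P(1)+O(\|\mathrm{neg}\|_T).$$
Moreover $\sqrt T\,\delta_T\bar s_T=O(W_T^{1/2})$. So (14) gives
$$\sqrt T\,\|a_T\|=o_P\big(\log^{(1-\nu)/2}T\big). \tag{20}$$

*Step 3: the remaining coordinate cannot balance.* Sum the last row of (11):
$$B_T^\top a_T+Q_Tb_T=O(1)+\sum_{t<T}\eta_tq_t^\top w_{t+1}-\sum_{t<T}\eta_tq_t^\top\zeta_t. \tag{21}$$
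By (13), $B_T=O(1+\sqrt T\|s\|_T)$. Also $b_T=o(\delta_T)$. By (13), (19) and (20), the left side is $o_P(\log T)$.

The martingale on the right has predictable quadratic variation $O(1+\|s\|_T^2)$. By stopping and Chebyshev's inequality, it is $O_P(\log^{(1+\nu)/2}T)=o_P(\log T)$, since $\nu<1$.

Finally, (12), (18), (19) and Cauchy–Schwarz give
$$\sum_{t<T}\eta_tq_t^\top\zeta_t=\alpha(1-\alpha)\sum_{t<T}(r_t+g_tz_t)^\top f_tz_t+o_P(\log T).$$
By (10), $U_T=O(\log^{1+\nu}T)=o(\log^2T)$ on $\mathcal T$. Lemma 3 therefore turns (21) into
$$\sigma^2\,\frac{1-\alpha}{2-\alpha}\,\operatorname{div}v(\theta^*)=o_P(1).$$
The left side is a nonzero constant by Lemma 2(3). Hence $\mathbb P(\Omega_0)=0$. ∎

*Proof of Theorem 3.* Lemmas 1 and 5 give
$$\lambda_{\min}\{P_T^{-1}\}\ge c\,\lambda_{\min}\{F_T\}-O(\log T)\quad\text{a.s.}$$
If $U_T/\log T\to\infty$, then (3) holds a.s., and convergence follows from Lemma 5. Otherwise convergence has probability zero by Theorem 2(1). Since (3) implies convergence, (3) then has probability zero as well. ∎

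## V. A WORKED EXAMPLE

Consider the scalar system
$$x_{t+1}=\frac{k^*\tanh x_t+u_t}{m^*}+w_{t+1},\qquad u_t=\epsilon_t, \tag{22}$$
under Assumption 1, with $\theta=(k,m-3)$ and $D=1$. Without input, only the ratio $k/m$ can be identified.

Since $2\le m\le4$ and $|k|\le1$, Assumption 2 holds with $\rho=1/2$. We have $J=(\tanh x,\,-H)/m$, and direct calculation gives $\ell=(m'/m)\psi$. Thus Assumption 3 holds with $\alpha=1/2$ and $\beta=2$. Assumption 4 holds with
$$v=\frac{(k,m)}{\sqrt{k^2+m^2}},\qquad\operatorname{div}v=\frac1{\sqrt{k^2+m^2}}>0.$$

**Relation to the assumptions of [1].** The loss condition in [1] is stated on all of $\mathbb R^p$. For each $\theta^*$ we can meet it without changing $h$ on $\Theta$. Put $h^*=h(\theta^*,x,u)$ and extend $h$ by
$$h=h^*+\frac{(k-k^*)\tanh x-(m-m^*)h^*}{\omega(m)}.$$
Here $\omega\in C^1$ equals $m$ on $[2,4]$, is constant outside $[1,5]$, is concave on $[2,\infty)$, and satisfies $0\le\omega'\le1$. Then $\ell=[1-(m-m^*)\omega'/\omega]\,\psi$, with the bracket in $[2/5,4]$. This gives [1, (12)–(13)] with the same $\alpha$ and $\beta$.

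The stability inequality $|h^*|\le\rho|x|$ of [1] holds when $u=0$. Otherwise it holds up to the bounded input term, as for the linear example of [1].

**Every nonzero exploration excites (22).** Let $\phi_t=\tanh x_t$, and let $d_t$ be $\phi_t$ minus its conditional mean given the past. The conditional mean of $x_t$ is bounded, so the conditional variance of $\phi_t$ is bounded below. By (23) below, almost surely for large $T$,
$$\sum_{t<T}d_t\phi_t\ge cT,\qquad\sum_{t<T}d_t\epsilon_t=o\big(\sqrt{TU_T}\big).$$
Since $d_t$ and $\phi_t$ are bounded, the angle between $(\phi_t)_{t<T}$ and the line spanned by $(\epsilon_t)_{t<T}$ stays bounded away from zero. Hence
$$\sum_{t<T}(\phi_t,\epsilon_t)^\top(\phi_t,\epsilon_t)\succeq c\operatorname{diag}(T,U_T).$$
The gradient $J_t^*$ is a fixed invertible linear image of $(\phi_t,\epsilon_t)$. Thus $U_T=O(\lambda_{\min}\{F_T\})$, and Theorem 3 applies.

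The same bound and the law of the iterated logarithm show that linear least squares for $(k^*/m^*,1/m^*)$ has error $O(\sqrt{\log\log T/U_T})$. When this tends to zero, the same rate holds for $\theta^*$. We obtain the following almost sure comparison, for every interior $\theta^*$, every $c_0>0$ and every $0<\nu<1$.

| Exploration $\epsilon_t$ | Order of $U_T$ | Error of Algorithm 1 | Error of least squares |
|---|---|---|---|
| $c_0(t+1)^{-1/2}$ | $\log T$ | does not tend to $0$ | $O\big(\sqrt{\log\log T/\log T}\big)$ |
| $(t+1)^{-1/2}\log^{\nu/2}(t+3)$ | $\log^{1+\nu}T$ | tends to $0$, but is not $o(\log^{-\nu}T)$ | $O\big(\sqrt{\log\log T}\,\log^{-(1+\nu)/2}T\big)=o(\log^{-\nu}T)$ |

**The upper limit in Theorem 1 cannot be replaced by a lower limit.** With $u\equiv0$, take a consistent estimate of $k^*/m^*$ and update $\hat\theta_t$ only at times $T_i$, where $\log T_{i+1}/T_i\to\infty$. Then $R_T=o(T)$. The gradients in one block are parallel, so $\lambda_{\min}\{S_{T_{i+1}}\}=O(T_i)=o(\log T_{i+1})$.

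## VI. CONCLUSIONS

Under Assumptions 1–4, the logarithm in (2) has a geometric source that needs no specially constructed design. Where the unidentifiable direction varies with the parameter, every estimator with sublinear regret records logarithmic spurious information infinitely often, for almost every parameter. Where that direction has nonzero divergence, the algorithm of [1] cannot be consistent unless the exploration energy outgrows $\log T$.

We have not determined the excitation threshold of Algorithm 1 when $\operatorname{div}v(\theta^*)=0$. State-dependent gains $\alpha$ and several unidentifiable directions are also left open.

## APPENDIX

We use two standard tools. The first is the martingale estimate [19, Theorem 2.8]. If $y_t$ is adapted and $d_{t+1}$ is a martingale difference sequence with bounded conditional variance, then
$$\sum_{t\le T}y_t^\top d_{t+1}=O\big(\|y\|_T\log(e+\|y\|_T)\big)\quad\text{a.s.} \tag{23}$$

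The second is a covariance form of the Efron–Stein inequality [20]. For a square-integrable function $X$ of the noises, let $X^{(j)}$ be its value when $w_j$ is replaced by an independent copy $w_j'$. The Doob martingale differences of $X$ are $\mathbb E[X-X^{(j)}\mid w_1,\dots,w_j]$, so
$$|\operatorname{Cov}(X,X')|\le\sum_j\|X-X^{(j)}\|_{L^2}\,\|X'-X'^{(j)}\|_{L^2}. \tag{24}$$
By contraction, $\|x_t-x_t^{(j)}\|\le\rho^{t-j}\|w_j-w_j'\|$ for $t\ge j$. The difference is zero for $t<j$.

**Lemma 4.** Under Assumptions 1–2, there is $\kappa'>0$ such that every bounded Lipschitz function $\chi$ satisfies
$$\mathbb E\chi(x_t)=\int\chi\,d\mu+O(t^{-\kappa}),\qquad\sum_{i<t}\Big(\chi(x_i)-\int\chi\,d\mu\Big)=O(t^{1-\kappa'})\quad\text{a.s.}$$

*Proof.* Couple $x_t$ with the stationary unexplored trajectory driven by the same noise. Their expected distance is at most $C\rho^t+C\sum_{i<t}\rho^{t-1-i}\|\epsilon_i\|=O(t^{-\kappa})$. This proves the first claim.

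By (24) the sum has variance $O(t)$, so its second moment is $O(t^{2-2\kappa})$. Choose an integer $K>1/\kappa$. Chebyshev's inequality and the Borel–Cantelli lemma give the bound $O(t^{1-\kappa/2})$ along $t=j^K$. The summands are bounded, and the gaps between these times are $O(t^{1-1/K})$. ∎

**Lemma 5.** Under Assumptions 1–3, Algorithm 1 satisfies $c\le\eta_t\le\alpha$ and $\sum_t(\eta_t-\alpha)^2\le C$. Moreover, as in [1, Lemma 1],
$$\tilde\theta_T^\top P_T^{-1}\tilde\theta_T+R_T=O(\log T)\quad\text{a.s.}$$

*Proof.* The bounds on $\eta_t$ follow from $P_t\preceq I$ and the boundedness of $J$. The recursion for $P_t$ gives
$$P_t-P_{t+1}\succeq\eta_t^2P_{t+1}J_t^\top J_tP_{t+1}.$$
Taking traces and summing gives $\sum_t\|P_{t+1}J_t^\top\|_F^2\le C$. With $\Lambda_t=\eta_t^2J_tP_{t+1}J_t^\top$, it follows that $\sum_t\|\Lambda_t\|^2\le C$ and $\sum_t(\eta_t-\alpha)^2\le C$. Also $\sum_{t<T}\operatorname{tr}\Lambda_t\le\log\det P_T^{-1}=O(\log T)$.

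The remaining argument is that of [1]. Let $V_t=\tilde\theta_t^\top P_t^{-1}\tilde\theta_t$ and $\ell_t=J_t\tilde\theta_t$. The projection is nonexpansive, $\eta_t\le\alpha$ and $\|\Lambda_t\|\le\eta_t/(2\beta)$. So (4) gives
$$V_{t+1}\le V_t-\frac{\eta_t}{2\beta}\|\psi_t\|^2+2(\eta_t\ell_t-\Lambda_t\psi_t)^\top w_{t+1}+w_{t+1}^\top\Lambda_tw_{t+1}.$$
Since $\|\ell_t\|\le\|\psi_t\|/\alpha$, (23) shows that the linear noise terms sum to $O(1)+o(R_T)$. The quadratic terms sum to $\sigma^2\sum_{t<T}\operatorname{tr}\Lambda_t$ plus an $L^2$-bounded martingale. ∎

*Proof of Lemma 3.* We have
$$Z_t=\alpha^{-1}\Phi^{-1}\sum_{t_0\le i<t}c_{t,i}f_i^\top w_{i+1},\qquad 0<c_{t,i}\le1.$$
In every fixed $L^k$ norm, Burkholder's inequality gives $z_t=O(t^{-1/2})$. Contraction gives $z_t-z_t^{(j)}=O(1/t)$ in these norms, uniformly in $j\le t$.

By (9) and Lemma 4,
$$\mathbb EZ_{t+1}Z_{t+1}^\top=(1-\gamma/t)^2\,\mathbb EZ_tZ_t^\top+\sigma^2\alpha^{-2}\Phi^{-1}+o(1).$$
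Since $\alpha^2(1+2\gamma)=\alpha(2-\alpha)$, it follows that
$$t\,\mathbb Ez_tz_t^\top\to\frac{\sigma^2}{\alpha(2-\alpha)}\Phi^{-1}. \tag{25}$$

Let $X_t=r_t^\top f_tz_t$. The vector $f^\top r(\cdot,\epsilon_t)$ has supremum and Lipschitz constant $O(\|\epsilon_t\|)$. Since $\mathbb Ez_t=0$, (24) gives $|\mathbb EX_t|\le C\|\epsilon_t\|/t$, which is summable. For $j\le t$,
$$\|X_t-X_t^{(j)}\|_{L^2}\le C\|\epsilon_t\|\,(t^{-1}+\rho^{t-j}).$$
By (24), the dual Hardy inequality and Young's convolution inequality,
$$\operatorname{Var}\sum_{t<T}X_t\le C\sum_{j<T}\Big(\sum_{j\le t<T}\|\epsilon_t\|(t^{-1}+\rho^{t-j})\Big)^2\le CU_T.$$
This proves the second bound.

Now let $X_t=z_t^\top g_t^\top f_tz_t$. For $j\le t$,
$$\|X_t-X_t^{(j)}\|_{L^2}\le C(t^{-3/2}+\rho^{t-j}/t).$$
The sum of this over $t\ge j$ is $O(j^{-1/2})$, so (24) gives $\operatorname{Var}\sum_{t<T}X_t=O(\log T)$. Also by (24), every entry of $z_tz_t^\top$ has covariance $O(t^{-3/2})$ with every entry of $g_t^\top f_t$. Lemma 4, (25) and Lemma 2(2) now give
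$$t\,\mathbb EX_t\to-\frac{\sigma^2\operatorname{div}v(\theta^*)}{\alpha(2-\alpha)}.$$
Chebyshev's inequality completes the proof. ∎
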